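# The Error Margin of Receding-Horizon Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon policy gradient (RHPG) solves the linear quadratic regulator (LQR) problem backward in time and commits a gain error at every stage. We ask how large these errors can be before the cost diverges with the horizon. The answer is governed by the smallest energy-to-peak gain $\gamma$ achievable by state feedback. Errors of norm at most $r<1/\gamma$ are tolerated over every horizon, and this threshold is exact when stage policies may be randomized. For deterministic policies and one input, the margin lies between $1/\gamma$ and $\sqrt e/\gamma$, and a Mahler measure decides exactly which constant biases are tolerated. In dimension $n$, the margin can be $\sqrt n$ times that of every causal robust controller.

## 1. Introduction

Zhang and Başar [1] showed that RHPG learns the LQR solution without a stabilizing initialization. Each stage optimizes one gain while the gains at later times stay frozen, so its target already accounts for the errors made so far. Their generalized principle of optimality says that the output is nearly optimal if all stages are solved accurately enough. Stability then follows because the output lies in a ball of stabilizing gains.

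That analysis treats the movement of the target as a disturbance to be bounded. But the movement is also a correction, since each stage is the best response to the errors already committed. How large an error can this correction absorb?

We define the *error margin* as the largest per-stage error radius for which the cost stays bounded over all horizons, and we characterize it by a semidefinite program. The margin can be far larger than the radius of any ball of stabilizing gains. In particular, RHPG can return a stabilizing schedule in which every single gain is destabilizing.

### 1.1 Literature Review

The closest work is [2]. It shows that the stage tolerances required by the argument of [1] can shrink exponentially with the horizon $N$, and improves them to order $\sqrt{\epsilon/N}$ for output accuracy $\epsilon$. Robustness of value and policy iteration is studied in [3], [4]. These results give sufficient conditions. Our tolerance does not depend on $N$ and comes with converses for every plant.

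Our starting point, recursion (2.2), is contained in the proofs of [1]. It has the form of the Riccati equation for multiplicative noise [5], whose divergence is known as the uncertainty threshold principle [6]. Stabilizability for prescribed noise structures is treated in [7]. Theorem 3.1 is a Lyapunov argument in this tradition, and Theorem 3.5 adapts the minimum-variance formula [8].

The main work lies in the converses, Theorems 3.2 and 3.3, where only the norm of the error is prescribed. The first uses a majorization property of cheap control. The second uses Gurvits' inequality for mixed discriminants [9], in the manner of randomized rounding for determinant maximization [10]. The energy-to-peak gain and its minimization go back to [11], [12].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|x|_M^2=x^*Mx$. Symmetric matrices are compared in the semidefinite order. Their eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros when needed. The mean of $f(z)$ over the unit circle is $\langle f\rangle$.

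## 2. Preliminaries

### 2.1 Infinite-Horizon LQR

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and stage cost $|x|_Q^2+|u|_R^2$. We assume that $(A,B)$ is stabilizable, that $B$ has full column rank, and that $Q$, $R$ and $\Sigma_0=\mathbb E x_0x_0^\top$ are positive definite.

Let $A_K=A-BK$, and let $\mathcal K$ be the set of gains with spectral radius $\rho(A_K)<1$. For $K\in\mathcal K$, define
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_0+A_K\Sigma_KA_K^\top,\qquad X_K=BB^\top+A_KX_KA_K^\top .$$
The cost of $K$ is $J_\infty(K)=\operatorname{tr}(\Sigma_0P_K)$, and its minimizer is $K^*$.

With $T_K(z)=(zI-A_K)^{-1}B$, we have $X_K=\langle T_KT_K^*\rangle$. The largest state reachable from rest by an input disturbance of unit energy has norm $\|X_K\|^{1/2}$. Set
$$\gamma=\gamma(A,B)=\inf_{K\in\mathcal K}\|X_K\|^{1/2},\qquad \gamma_{\rm bal}=\inf_{|\det S|=1}\gamma(A,BS).$$
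The number $\gamma^2$ is the value of a semidefinite program in $(X,KX)$. We have $0<\gamma_{\rm bal}\le\gamma$, with equality if $m=1$.

### 2.2 Finite-Horizon LQR with Stage Errors

For $P\ge0$, let $H(P)=R+B^\top PB$ and $K(P)=H(P)^{-1}B^\top PA$. The Riccati map $\mathcal R$ satisfies, for every gain $K$,
$$Q+K^\top RK+A_K^\top PA_K=\mathcal R(P)+(K-K(P))^\top H(P)(K-K(P)).\tag{2.1}$$

Fix a terminal weight $\tilde P_N=Q_N\ge0$ that does not depend on $N$. For $t=N-1,\dots,0$, RHPG aims at $K(\tilde P_{t+1})$ and returns $\tilde K_t=K(\tilde P_{t+1})+\delta_t$. By (2.1), its cost-to-go matrices obey the order-preserving recursion
$$\tilde P_t=\mathcal R(\tilde P_{t+1})+\mathbb E[\delta_t^\top H_t\delta_t],\qquad H_t=H(\tilde P_{t+1}).\tag{2.2}$$

For the *deterministic* stage policies of [1], the expectation is superfluous. We also allow *randomized* stage policies, where a stage returns a distribution from which its gain is drawn independently in each rollout.

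A radius $r$ is *tolerated* if $\tilde P_0$ is bounded uniformly over all $N$ and all errors with $\|\delta_t\|\le r$. The margins $r_{\rm det}$ and $r_{\rm rand}$ are the suprema of the tolerated radii in the two models. Clearly $r_{\rm rand}\le r_{\rm det}$.

## 3. The Error Margin

### 3.1 A Horizon-Independent Tolerance

**Theorem 3.1.** *Let $K\in\mathcal K$ satisfy $r^2\|X_K\|<1$. Put*
$$\beta=\frac{r^2\|\Sigma_K\|}{1-r^2\|X_K\|},\qquad Y=\Sigma_K+\beta X_K,\qquad \bar J=J_\infty(K)+\beta\operatorname{tr}H(P_K),$$
*and choose $\mu\in(0,1]$ with $\mu Y\le\Sigma_0$. If all $\|\delta_t\|\le r$, then in both models*
$$\operatorname{tr}(\Sigma_0\tilde P_0)\le\frac{\bar J}{\mu}+(1-\mu)^N\operatorname{tr}(YQ_N),\qquad \frac1N\sum_{t=1}^N\operatorname{tr}(\Sigma_0\tilde P_t)\le\bar J+\frac{\operatorname{tr}(YQ_N)}N .$$
*If the errors are deterministic and $Q_N>0$, then repeating $\tilde K_0,\dots,\tilde K_{N-1}$ periodically stabilizes the plant for all $N$ above a threshold that does not depend on the errors.*

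The proof is in Appendix A. The gain $K$ is only a certificate, and the algorithm never uses it. Taking $K=K^*$ gives a long-run average excess cost of order $r^2$. Optimizing over $K$ shows that every $r<1/\gamma$ is tolerated.

### 3.2 Converses

**Theorem 3.2.** *For every plant,*
$$r_{\rm rand}=1/\gamma .$$
*Moreover, if $r>1/\gamma$, there are i.i.d. errors of norm $r$ for which the expected cost of $u_t=-(C_t+\delta_t)x_t$ grows exponentially in $N$, whatever the nonrandom nominal gains $C_t$.*

Thus the margin does not depend on the weights, and no other choice of target gains would enlarge it. Deterministic errors are weaker, because the stages solved afterward can adapt to their realized values. The next result limits this advantage.

**Theorem 3.3.** *For every plant, $1/\gamma\le r_{\rm det}\le\sqrt e/\gamma_{\rm bal}$. In particular, every single-input plant satisfies*
$$1\le\gamma\,r_{\rm det}\le\sqrt e<1.65 .$$

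With several inputs, it follows that the best deterministic margin over volume-preserving changes of input coordinates lies in $[1/\gamma_{\rm bal},\sqrt e/\gamma_{\rm bal}]$. Both a constant above one and the rescaling of inputs are needed.

**Proposition 3.4.** *(a) Some plant with $n=4$ and $m=1$ has $\gamma\,r_{\rm det}>1$. (b) Over plants with $n=4$ and $m=2$, the product $\gamma\,r_{\rm det}$ is unbounded.*

These three results are proved in Appendices B–E.

### 3.3 Systematic Bias

When the error is the same at every stage, the single output gain $\tilde K_0$ is itself stabilizing. The Mahler measure of a polynomial $\phi(z)=c\prod_i(z-z_i)$ is
$$\mathsf M(\phi)=\exp\langle\log|\phi|\rangle=|c|\prod_i\max\{1,|z_i|\}.$$

**Theorem 3.5.** *Let $\delta_t\equiv\delta$ be deterministic. If $\tilde P_0$ stays bounded as $N\to\infty$, and in particular if $\|\delta\|<1/\gamma$, then $\tilde K_0$ converges to a stabilizing gain. For $m=1$, boundedness holds if and only if*
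$$\mathsf M\big(\delta\operatorname{adj}(zI-A)B\big)<1 .$$

The proof is in Appendix F.

## 4. Examples

The scalar plant in [1] has $A=5$ and $B=0.33$. Its margin $1/\gamma\approx3.03$ is just the half-width of the interval $\mathcal K$. The benefit of absorbing errors appears only in higher dimension.

Consider the delay line
$$Ae_j=e_{j+1}\ \ (j<n),\qquad Ae_n=0,\qquad B=e_1,$$
with $n\ge2$, $Q=Q_N=I$ and $R=1$. Here $K^*=0$, and $v(z):=\operatorname{adj}(zI-A)B=(z^{n-1},\dots,1)^\top$. The characteristic polynomial of $A_K$ is $\chi_K=z^n+Kv$.

Since $X_{K^*}=I$ and $X_K\ge BB^\top$, we have $\gamma=1$. By Theorem 3.5, the bias $e_1^\top$ is not tolerated. Hence $r_{\rm det}=r_{\rm rand}=1$ for every $n$.

**Causal controllers.** Let any causal controller choose $u_t$, and let the applied input be $u_t-\delta_tx_t$. One of the choices $\delta_t=\pm r x_t^\top/\|x_t\|$ gives $|x_{t+1,1}|\ge r\|x_t\|$. Then $\sum_j(n+1-j)x_{t,j}^2$ changes by at least $(nr^2-1)\|x_t\|^2$. So no causal controller, even a nonlinear dynamic one, is robustly stabilizing at radius $1/\sqrt n$.

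**Balls of stabilizing gains.** Suppose $\mathcal K$ contains the closed ball of radius $\varrho$ about $K$. The real-linear map $\delta\mapsto\delta v(e^{i\omega})\in\mathbb C$ has smallest squared singular value at least
$$\lfloor n/2\rfloor(1-|\cos\omega|)\ge\tfrac12\lfloor n/2\rfloor\sin^2\omega,$$
as one sees by pairing consecutive coordinates. Therefore $|\chi_K(e^{i\omega})|^2\ge\frac12\varrho^2\lfloor n/2\rfloor\sin^2\omega$. The geometric means of $|\chi_K|^2$ and $\sin^2\omega$ are $1$ and $1/4$, so $\varrho^2\le8/\lfloor n/2\rfloor$.

For $n\ge18$, errors of norm at most $0.95$ can thus place every $\tilde K_t$ outside $\mathcal K$. By Theorem 3.1, the periodic schedule still stabilizes for large $N$.

**An exponential gap.** Take the bias with $\delta v(z)=-c(1+z)^{n-1}$. The gain $K^*+\delta$ is not stabilizing once $c\ge2^{1-n}$, because $\chi_\delta(1)\le0$. The Mahler measure is only $c$. Hence RHPG, committing this same error at every stage, returns a stabilizing gain for every $0\le c<1$ and all large $N$.

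For $n=2$ this can be checked by hand. The fixed point of (2.2) has $H=3/(1-c^2)^2$, and the output gain is $(c^2-c,\,-c)$.

## 5. Discussions

### 5.1 Accuracy of the Output

Fix $r_0<1/\gamma$ and let $r\le r_0$. By Theorem 3.1, $\delta_t^\top H_t\delta_t\le Cr^2Q$, with $C$ independent of $N$ and $r$. Since (2.2) is a Riccati recursion with an enlarged state weight, the error-free iterates $P_t^*$ satisfy
$$P_t^*\le\tilde P_t\le(1+Cr^2)P_t^*.$$
Hence $\|\tilde K_0-K(P_1^*)\|\le\|\delta_0\|+O(r^2)$, uniformly in $N$. A tolerance of order $\sqrt\epsilon$ suffices at all stages $t\ge1$, which removes the factor $N^{-1/2}$ in [2].

### 5.2 Stochastic Inner Solvers

A zeroth-order solver returns a random gain that is then frozen. Suppose the conditional expectation of $\|\delta_t\|^2$, given the stages already solved, is at most $r^2$. Taking conditional expectations in (A.1) below gives both cost bounds of Theorem 3.1 in expectation. No union bound over stages is needed.

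## 6. Conclusion

The optimal energy-to-peak gain determines how inexact the backward sweep of RHPG may be. The characterization is exact for randomized stage policies. For deterministic ones it is accurate to a factor $\sqrt e$ after balancing the inputs. The best constant for single-input plants lies in $(1,\sqrt e]$, and we have not determined it.

## References

[1] X. Zhang and T. Başar, "Revisiting LQR control from the perspective of receding-horizon policy gradient," arXiv:2302.13144.

[2] A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard, "Sample complexity of linear quadratic regulator without initial stability," arXiv:2502.14210.

[3] "Convergence and robustness of value and policy iteration for the linear quadratic regulator," arXiv:2411.04548.

[4] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097.

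[5] W. M. Wonham, "Optimal stationary control of a linear system with state-dependent noise," *SIAM J. Control*, 1967.

[6] M. Athans, R. Ku and S. Gershwin, "The uncertainty threshold principle," *IEEE Trans. Autom. Control*, 1977.

[7] T. Qi, J. Chen, W. Su and M. Fu, "Control under stochastic multiplicative uncertainties: Part I," *IEEE Trans. Autom. Control*, 2017.

[8] K. J. Åström, *Introduction to Stochastic Control Theory*, 1970.

[9] L. Gurvits, "The van der Waerden conjecture for mixed discriminants," *Adv. Math.*, 2006.

[10] A. Nikolov and M. Singh, "Maximizing determinants under partition constraints," *STOC*, 2016.

[11] D. A. Wilson, "Convolution and Hankel operator norms for linear systems," *IEEE Trans. Autom. Control*, 1989.

[12] M. A. Rotea, "The generalized $H_2$ control problem," *Automatica*, 1993.

[13] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*, 1979.

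## Appendix

### A. Proof of Theorem 3.1

The choice of $\beta$ gives $r^2\|Y\|\le\beta$, so $\delta_tY\delta_t^\top\le\beta I$. Also,
$$A_KYA_K^\top=Y-\Sigma_0-\beta BB^\top,\qquad \operatorname{tr}\big(Y(Q+K^\top RK)\big)=\operatorname{tr}\big((\Sigma_0+\beta BB^\top)P_K\big).$$
Let $V_t=\operatorname{tr}(Y\tilde P_t)$. By (2.1) and (2.2),
$$\begin{aligned}V_t&\le\operatorname{tr}\big(Y(Q+K^\top RK)\big)+\operatorname{tr}(A_KYA_K^\top\tilde P_{t+1})+\beta\operatorname{tr}(R+B^\top\tilde P_{t+1}B)\\&=V_{t+1}-\operatorname{tr}(\Sigma_0\tilde P_{t+1})+\bar J .\end{aligned}\tag{A.1}$$
Summing over $t$ gives the second bound. The first follows from $V_t\le(1-\mu)V_{t+1}+\bar J$ and $\Sigma_0\le Y$.

In particular, $\tilde P_t\le\kappa Q$ for some $\kappa>1$ independent of $t$, $N$ and the errors. Along the deterministic closed loop,
$$|x_{t+1}|^2_{\tilde P_{t+1}}\le|x_t|^2_{\tilde P_t}-|x_t|_Q^2\le(1-1/\kappa)|x_t|^2_{\tilde P_t}.$$
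Hence $|x_N|^2_{Q_N}\le\kappa(1-1/\kappa)^N|x_0|_Q^2$. If $Q_N>0$, the transition matrix over one period is a strict contraction for large $N$. ∎

### B. Cheap Control and Extremal Weights

For $W>0$, iterate $P\mapsto W+\min_KA_K^\top PA_K$ from $P=W$. The minimum exists in the semidefinite order because $B^\top PB>0$. The iterates increase and are bounded by $\sum_j(A_K^j)^\top WA_K^j$ for each $K\in\mathcal K$. Denote the limit by $P^W$, and put
$$H^W=B^\top P^WB,\qquad K^W=(H^W)^{-1}B^\top P^WA,\qquad F=A-BK^W.$$
Then
$$P^W=W+F^\top P^WF\le W+A_K^\top P^WA_K\ \ \text{for all }K,\qquad B^\top P^WF=0.\tag{B.1}$$
In particular $K^W\in\mathcal K$. The map $W\mapsto P^W$ is monotone and homogeneous, hence continuous on $W>0$. So $K^W$ is continuous as well.

Write $T=T_{K^W}$, so that $zT=FT+B$. Evaluating the form $P^W$ on both sides and using (B.1) gives
$$T(z)^*WT(z)=H^W\qquad(|z|=1).\tag{B.2}$$

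**Lemma B.1.** *Let $\varepsilon>0$. Each of the following holds for some $W>0$ with $\operatorname{tr}W=1+n\varepsilon$:*

*(a) $\sum_{i\le k}\lambda_i(H^W)\ge\frac{\gamma^2}{1+n\varepsilon}\sum_{i\le k}\lambda_i(W)$ for all $k\le n$.*

*(b) $m(\det H^W)^{1/m}\ge\gamma_{\rm bal}^2$.*

*Proof.* Let $f=\operatorname{tr}$ in case (a) and $f=\log\det$ in case (b). Choose $W=\varepsilon I+U$ to maximize $f(H^W)$ over the compact set $\{U\ge0,\ \operatorname{tr}U=1\}$.

For another $U'$ in this set, let $W_s=W+s(U'-U)$, with associated matrices $H_s$ and $F_s$. Put $Z_s=\nabla f(H_s)$, which is $I$ or $H_s^{-1}$, and
$$G_s=\sum_{j\ge0}F_s^jBZ_sB^\top(F_s^j)^\top .$$
By (B.1), $\operatorname{tr}(Z_sH_s)=\operatorname{tr}(G_sW_s)$ and $\operatorname{tr}(Z_sH_0)\le\operatorname{tr}(G_sW)$. Maximality and the concavity of $f$ give
$$0\le f(H_0)-f(H_s)\le\operatorname{tr}\big(Z_s(H_0-H_s)\big)\le s\operatorname{tr}\big(G_s(U-U')\big).$$
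Divide by $s$ and let $s\downarrow0$. Since $U'$ is arbitrary, $\operatorname{tr}(G_0U)=\|G_0\|$. So the range of $U$ lies in the top eigenspace of $G_0$.

(a) Here $G_0=X_{K^W}$, so $\|G_0\|\ge\gamma^2$. Let $U_k$ be the spectral truncation of $U$ to its $k$ largest eigenvalues. By (B.2), $T^*U_kT\le H^W$ on the circle, and the left side has rank at most $k$. Thus
$$\sum_{i\le k}\lambda_i(H^W)\ge\langle\operatorname{tr}(T^*U_kT)\rangle=\operatorname{tr}(G_0U_k)\ge\gamma^2\operatorname{tr}U_k .$$
Since $\operatorname{tr}U_k\ge k/n$, we have $\sum_{i\le k}\lambda_i(W)=\operatorname{tr}U_k+k\varepsilon\le(1+n\varepsilon)\operatorname{tr}U_k$.

(b) Here $\|G_0\|\le\operatorname{tr}(G_0W)=\operatorname{tr}(Z_0H_0)=m$. The matrix $S=(\det H_0)^{1/(2m)}H_0^{-1/2}$ has determinant one. For the plant $(A,BS)$, the gain $S^{-1}K^W$ has Gramian $(\det H_0)^{1/m}G_0$, whose norm is at most $m(\det H_0)^{1/m}$. ∎

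### C. Proof of Theorem 3.2

Theorem 3.1 gives $r_{\rm rand}\ge1/\gamma$. Let $r>1/\gamma$, choose $\varepsilon$ with $\theta:=r^2\gamma^2/(1+n\varepsilon)>1$, and take $W$ from Lemma B.1(a).

We use a standard fact [13]. If $a,b\in\mathbb R^n$ are nonincreasing and $\sum_{i\le k}a_i\le\sum_{i\le k}b_i$ for all $k$, then $a$ is bounded entrywise by a convex combination of permutations of $b$. Hence there is a random permutation matrix $\Pi$ with
$$r^2\,\mathbb E\big[\Pi^\top\operatorname{diag}(\lambda_i(H^W))_{i\le n}\,\Pi\big]\ge\theta\operatorname{diag}(\lambda_i(W))_{i\le n}.$$
Let $O_H$ and $O_W$ be orthogonal matrices of ordered eigenvectors of $H^W$ and $W$. With an independent fair sign, set
$$\delta=\pm r\,O_H\,[\,I_m\ \ 0\,]\,\Pi\,O_W^\top .$$
Then $\|\delta\|=r$, $\mathbb E\delta=0$ and $\mathbb E[\delta^\top H^W\delta]\ge\theta W$.

Use independent copies of $\delta$ as errors. For any nominal gains $C_t$, the expected cost-to-go matrices satisfy
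$$\tilde P_t\ge Q+A_{C_t}^\top\tilde P_{t+1}A_{C_t}+\mathbb E[\delta^\top B^\top\tilde P_{t+1}B\delta].$$
Choose $c>0$ with $(\theta-1)W\ge cP^W$. If $\tilde P_{t+1}\ge sP^W$, then (B.1) gives
$$\tilde P_t\ge s(P^W-W+\theta W)\ge s(1+c)P^W.$$
Since $\tilde P_{N-1}\ge Q>0$, the cost grows exponentially. RHPG is the case $C_t=K(\tilde P_{t+1})$. ∎

### D. Proof of Theorem 3.3

The lower bound is Theorem 3.1. For the upper bound, let $r>0$ be tolerated for deterministic errors. Take $W$ from Lemma B.1(b), and write $K=K^W$ and $F=A_K$.

Fix a period $L$ and let $d=mL$. Let $\mathcal T$ map an $L$-periodic input $v\in\mathbb R^d$ to the $L$-periodic solution of $x_{t+1}=Fx_t+Bv_t$. With $\mathcal Z$ the cyclic shift of states,
$$\mathcal T=(\mathcal Z-I_L\otimes F)^{-1}(I_L\otimes B).$$
This matrix is block circulant, so (B.2) gives
$$\mathcal T^\top(I_L\otimes W)\mathcal T=I_L\otimes H^W.\tag{D.1}$$

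*Step 1: tolerance bounds a determinant.* Take $L$-periodic errors with $\|\delta_t\|\le r$. Started from zero, recursion (2.2) increases from one period to the next. It is bounded because it lies below the recursion started from $Q_N$. It therefore converges to an $L$-periodic solution $P_t\ge Q$.

Put $K_t=K(P_{t+1})$ and $H_t=H(P_{t+1})$. Completing the square gives, for all $x$ and $u$,
$$|u+K_tx|^2_{H_t}=|x|_Q^2+|u|_R^2+|\delta_tx|^2_{H_t}+|Ax+Bu|^2_{P_{t+1}}-|x|^2_{P_t}.\tag{D.2}$$
Setting $u=-K_tx$ shows that $\Phi=A_{K_{L-1}}\cdots A_{K_0}$ has $\rho(\Phi)<1$.

Next, sum (D.2) over one period with $x=\mathcal Tv$ and $u_t=v_t-Kx_t$. Writing $\mathcal E=\operatorname{diag}(K_t-K)$, $\mathcal D=\operatorname{diag}(\delta_t)$ and $\mathcal H=\operatorname{diag}(H_t)$, we get
$$(\mathcal{DT})^\top\mathcal H(\mathcal{DT})\le(I+\mathcal{ET})^\top\mathcal H(I+\mathcal{ET}).$$
Both $\mathcal{DT}$ and $I+\mathcal{ET}$ are square, so $\det\mathcal H$ cancels when we take determinants:
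$$|\det\mathcal{DT}|\le|\det(I+\mathcal{ET})|=\left|\frac{\det(\mathcal Z-\operatorname{diag}(A_{K_t}))}{\det(\mathcal Z-I_L\otimes F)}\right|=\left|\frac{\det(I-\Phi)}{\det(I-F^L)}\right|\le C.\tag{D.3}$$
Here $C=(2/(1-\rho(F)))^n$ does not depend on $L$ or on the errors.

Any $m\times n$ matrix $\Gamma_t$ factors as a square matrix times a matrix with orthonormal rows. By Hadamard's inequality, the absolute determinant of the square factor is at most the product of the norms of the rows $g_{t,i}$ of $\Gamma_t$. So (D.3) implies, for arbitrary $\Gamma_t$,
$$\det(\operatorname{diag}(\Gamma_t)\mathcal T)^2\le C^2r^{-2d}\prod_{t,i}\|g_{t,i}\|^2.\tag{D.4}$$

*Step 2: random rows make the determinant large.* Gurvits' theorem [9] states that if $M_1,\dots,M_d\ge0$ are $d\times d$ matrices with $\sum_jM_j=I$ and $\operatorname{tr}M_j=1$, then
$$\frac{\partial^d}{\partial y_1\cdots\partial y_d}\det\Big(\sum_jy_jM_j\Big)\ge\frac{d!}{d^d}\ge e^{-d}.$$
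By multilinearity, the left side equals $\mathbb E\det[\xi_1,\dots,\xi_d]^2$ for independent vectors with $\mathbb E\xi_j\xi_j^\top=M_j$.

Draw the $g_{t,i}$ independently from $\mathcal N(0,W)$. The $d$ rows of $\operatorname{diag}(\Gamma_t)\mathcal T$ are then independent. Their covariances are $\mathcal T_t^\top W\mathcal T_t$, where $\mathcal T_t$ is the $t$-th block row of $\mathcal T$. By (D.1), these covariances sum to $\mathcal M=m\,I_L\otimes H^W$.

By cyclic symmetry, the $d$ numbers $\operatorname{tr}(\mathcal M^{-1}\mathcal T_t^\top W\mathcal T_t)$, one for each row, are equal. They sum to $d$, so each equals one. Gurvits' theorem applies after normalizing by $\mathcal M^{-1/2}$ and yields
$$\mathbb E\det(\operatorname{diag}(\Gamma_t)\mathcal T)^2\ge e^{-d}\det\mathcal M\ge(\gamma_{\rm bal}^2/e)^d .$$
The right side of (D.4) has expectation $C^2((1+n\varepsilon)/r^2)^d$. Take $d$-th roots, let $L\to\infty$, and then let $\varepsilon\to0$. This gives $r^2\gamma_{\rm bal}^2\le e$. ∎

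### E. Proof of Proposition 3.4

**(a)** Take the delay line of §4 with $n=4$ and state $\xi$. Let $\Pi$ be the orthogonal projection onto $\mathcal S=\{(p,p,q,-q)^\top\}$, the span of a Golay complementary pair. Our plant has state $x=G\xi$, where $G=\Pi+\frac12(I-\Pi)$. We compute in the coordinates $\xi$.

The zero gain shows that $\gamma\le1$. On the unit circle, $v^*\Pi v=(|1+z|^2+|1-z|^2)/2=2$. So for $K\in\mathcal K$, Jensen's inequality gives
$$\|GX_KG\|\ge\tfrac12\operatorname{tr}(\Pi X_K)=\langle|\chi_K|^{-2}\rangle\ge1 .$$
Hence $\gamma=1$.

Suppose $r_{\rm det}=1$. For each large $j$, take errors of radius $1+1/j$ that drive the trace of the cost matrix above $j$. Keep the 40 steps that end when this first happens, and index them in the order of computation. Divide by the final trace and pass to a subsequential limit. We obtain $P_0,\dots,P_{40}\ge0$ with $\operatorname{tr}P_k\le\operatorname{tr}P_{40}=1$ and
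$$P_{k+1}=A^\top P_kA-g_kg_k^\top+w_kw_k^\top,\qquad A^\top P_ke_1=\sqrt{h_k}\,g_k,\qquad\|G^{-1}w_k\|^2\le h_k,$$
where $h_k=(P_k)_{11}$. Taking traces,
$$\operatorname{tr}P_{k+1}-\operatorname{tr}P_k=\|w_k\|^2-h_k-\|g_k\|^2\le0 .$$
So all traces equal one. This forces $g_k=0$, $\|w_k\|^2=h_k$ and $w_k=(p_k,p_k,q_k,-q_k)^\top\in\mathcal S$.

Since $g_k=0$, the first row of $P_k$ vanishes off the diagonal. Away from the ends of the window, the entries $(1,4)$, $(1,2)$ and $(1,1)$ of $P_{k+1}$ therefore give
$$p_kq_k=0,\qquad p_k^2=q_{k-2}^2,\qquad h_{k+1}=p_k^2+p_{k-1}^2+q_{k-2}^2+q_{k-3}^2 .$$
With $a_k=p_k^2$ and $h_k=2(p_k^2+q_k^2)$, these become
$$a_ka_{k+2}=0,\qquad a_k+a_{k+2}=a_{k-1}+a_{k-2}.$$
If $a_k>0$, then $a_{k\pm2}=0$ and so $a_{k-1}=a_k$. Repeating the argument gives $a_{k-2}>0$, a contradiction. Hence $w_k=0$ throughout the middle of the window. As $A^4=0$, some $P_k$ vanishes, which contradicts $\operatorname{tr}P_k=1$.

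**(b)** For $0<\eta<1$, consider
$$x^+_1=\eta u_1,\qquad x_2^+=\eta u_2,\qquad x_3^+=x_1,\qquad x_4^+=x_2+x_3/\eta .$$
Under any gain, a unit impulse in $u_1$ produces some second coordinate $\alpha$ after two steps, and the fourth coordinate $1+\alpha$ after three. Hence $(X_K)_{22}+(X_K)_{44}\ge1/2$, and $\gamma\ge1/2$. It remains to show that any fixed $r$ is tolerated when $\eta$ is small.

Let $h_t$ and $h_t'$ be the diagonal entries of $H_t$, and let $M=\max_t(h_t+h_t')$. Let $a_t=(\delta_t)_{12}$ and $b_t=(\delta_t)_{14}$. Below, constants in $O(\cdot)$ depend only on $r$. Constants $C$ may depend on $\eta$, but not on $N$ or the errors.

The matrix $\tilde P_{s+1}$ is the optimal cost for the state weights $Q+\delta_t^\top H_t\delta_t$, so any trajectory bounds it from above. The trajectory $\eta e_2\to\eta e_4\to0$ gives $h_s'\le O(\eta^2)M+C$.

For $|\alpha|\le1$ and $|\sigma|\le r/\sqrt\eta$, use the trajectory
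$$\eta e_1\ \to\ \eta e_3+\alpha e_2-\eta\sigma e_1\ \to\ (1+\alpha)e_4+\sigma e_2-\eta\sigma e_3\ \to\ 0 .$$
Since $H_t\le2\operatorname{diag}(h_t,h_t')$, it gives, for $s\le N-4$,
$$h_s\le4h_{s+2}a_{s+2}^2\alpha^2+4h_{s+3}\big(b_{s+3}(1+\alpha)+a_{s+3}\sigma\big)^2+O(\eta)M+C.\tag{E.1}$$

If $|a_t|\ge\sqrt\eta$, apply (E.1) with $s=t-3$, $\alpha=0$ and $\sigma=-b_t/a_t$. Otherwise apply it with $s=t-2$, $\alpha=-1$ and $\sigma=0$. In both cases,
$$\min\{h_{t-3},h_{t-2}\}\le O(\eta)M+C\qquad(3\le t\le N-2).$$
Finally, (E.1) with $\sigma=0$ and $\alpha\in\{0,-1\}$ gives, for $s\le N-7$,
$$h_s\le4r^2\min\{h_{s+2},h_{s+3}\}+O(\eta)M+C\le O(\eta)M+C .$$
The six remaining stages are bounded by a constant $C$. Thus $M\le O(\eta)M+C$, which bounds $M$ when $\eta$ is small. Since $A$ is nilpotent, the zero input then bounds $\tilde P_0$. ∎

### F. Proof of Theorem 3.5

Let $\mathcal F(P)=\mathcal R(P)+\delta^\top H(P)\delta$. If $\mathcal F^N(Q_N)$ is bounded, then $\mathcal F^N(0)$ increases to a fixed point $\bar P\ge Q$.

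Choose $c\in(0,1]$ with $Q\ge c\bar P$. For $s\ge1$, identity (2.1) gives
$$\mathcal F(s\bar P)\le s\bar P-(s-1)Q\le\big(1+(s-1)(1-c)\big)\bar P .$$
Since $0\le Q_N\le s\bar P$ for some $s\ge1$, monotonicity yields $\mathcal F^N(Q_N)\to\bar P$. Hence $\tilde K_0\to\bar K:=K(\bar P)+\delta$. By (2.1), $\bar P=Q+\bar K^\top R\bar K+A_{\bar K}^\top\bar PA_{\bar K}$, so $\bar K\in\mathcal K$.

Now let $m=1$ and $v(z)=\operatorname{adj}(zI-A)B$. The Sherman–Morrison formula gives $T_K=v/\chi_K$. For $K\in\mathcal K$, Jensen's formula gives $\langle\log|\chi_K|\rangle=0$.

*Necessity.* Identity (D.2) holds for the constant solution $\bar P$, and it shows that $K=K(\bar P)$ is stabilizing. Apply it to the complex vectors $x=T_K(z)$ and $u=1-Kx$ with $|z|=1$. Since $Ax+Bu=zx$,
$$H(\bar P)=|x|_Q^2+|u|_R^2+H(\bar P)\,|\delta x|^2 .$$
As $x\ne0$, we get $|\delta v|<|\chi_K|$ on the circle, and so $\mathsf M(\delta v)<1$.

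*Sufficiency.* Let $W=\delta^\top\delta+\varepsilon I$ and $K=K^W$. The function in (B.2) is constant, so its arithmetic and geometric means agree:
$$\delta X_K\delta^\top\le\operatorname{tr}(WX_K)=H^W=\exp\big\langle\log(|\delta v|^2+\varepsilon\|v\|^2)\big\rangle .$$
As $\varepsilon\downarrow0$, the right side decreases to $\mathsf M(\delta v)^2<1$. Hence $\delta X_K\delta^\top<1$ for some $K\in\mathcal K$.

Set $\beta=\delta\Sigma_K\delta^\top/(1-\delta X_K\delta^\top)$ and $Y=\Sigma_K+\beta X_K$. Then $\delta Y\delta^\top=\beta$. This is the only property of the error used in (A.1), so $\tilde P_0$ is bounded. ∎
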